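# The Limit of One-Step ADMM for Multilevel Explanations with Non-Unique and Discontinuous Solution Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel explanation trees are computed by taking a single ADMM step at each level of a fusion penalty. The existing convergence argument for this scheme needs a Lipschitz path of exact solutions. When an example has fewer neighbors than features, however, the exact solutions can be non-unique and can jump. We prove convergence with no assumption on the data, the graph or the penalty weights. The iterates converge, uniformly and in order, to one continuous curve of exact solutions, which chooses among tied solutions and fills in the jumps. This curve depends on neither the schedule of levels nor the ADMM penalty parameter, and the error is bounded by a power of the step size. We show that the exponent must depend on the instance, even with two features and a path graph. For objective values we prove a uniform rate with the universal exponent 1/2, and show that this exponent is optimal.

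## 1 Introduction

A person reading a digital map zooms out from streets to districts to cities. The reader expects the districts to be a property of the place, and not of how quickly the zoom was turned. The same expectation applies when a black-box model is explained at several levels, from single examples through groups to the whole dataset.

The model agnostic multilevel explanation (MAME) method of Natesan Ramamurthy, Vinzamuri, Zhang and Dhurandhar [1] builds such a hierarchy. It couples local linear explanations by a penalty of strength $\beta$ and takes one ADMM step at each of the levels $\epsilon,\epsilon t,\epsilon t^2,\dots$. Their main result, Theorem 3.1 of [1], states that the iterates $\Theta^{(k)}$ and the exact solutions $\Theta^{(\beta)}$ satisfy

$$
\max\Big\{E_\beta\inf_k\|\Theta^{(k)}-\Theta^{(\beta)}\|,\;E_k\inf_\beta\|\Theta^{(k)}-\Theta^{(\beta)}\|\Big\}\to0\quad\text{as }(t,\epsilon)\to(1,0).\tag{1}
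$$

The proof treats $\Theta^{(\beta)}$ as a Lipschitz function of $\beta$. This holds for a strongly convex loss but fails in general (Section 4.1). The distinction matters for MAME, whose experiments fit up to 128 coefficients per example from 10 neighbors.

In this paper we determine the limit of the algorithm on every instance. Theorem 3.1 replaces both averages in (1) by suprema, adds a power rate, and matches iterates to exact solutions in order and by level. It holds for all nondecreasing schedules and for paths with ties and jumps, and it implies that the order of merges in the tree stabilizes. Theorem 3.3 bounds the objective gap of every iterate by $O(\sqrt{t-1+\epsilon})$.

Theorem 3.4 shows that this square root is optimal and that no universal exponent exists for the coefficients. In particular, the bound $O(\epsilon+t-1)$ reached inside the proof of (1) in [1] is false in general.

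## 2 Related Work

Taking one ADMM step per level was proposed by Hu, Chi and Allen [2]. The closest result to ours is by Weylandt, Nagorski and Allen [3], who state Hausdorff convergence for convex clustering. Their loss is strongly convex, so their primal path is unique and Lipschitz. The proof in [1] adapts theirs.

Simonetto [4] and Dall'Anese et al. [5] study general time-varying averaged operators. They bound the average residual, and they bound the distance to a solution when the operators are contractions. Kamijima et al. [6] treat proximal gradient tracking without strong convexity. To our knowledge, this literature does not identify which solutions are tracked when there are many.

Limits of slowly driven gradient flows are studied by Zanini [7] under transversality, and by Agostiniani and Rossi [8] along subsequences when critical points are isolated; see also [9]. Our minimizers are not isolated, and ADMM is a discrete primal-dual iteration that need not decrease the objective.

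Our proofs borrow several ideas. Between jumps we use Moreau's sweeping process [10], and Lemma A.3 is a variant of the finite-length argument of Daniilidis and Drusvyatskiy [11]. At jumps we use rescaled variational limits, in the spirit of [12], and the recursion of Crandall and Liggett [13] and Kobayashi [14]. Lemma A.4 is related to the Hölder bounds in [15, 16]. Theorem 3.3 extends the residual monotonicity of He and Yuan [17] to a moving penalty.

## 3 Method

Let the columns $\theta_1,\dots,\theta_n$ of $\Theta\in\mathbb R^{p\times n}$ be the local explanations. The rows of $X_i$ are the similarity-weighted feature vectors of the neighbors of example $i$, and $f_i$ holds the correspondingly weighted black-box outputs. Let $D$ be the signed incidence matrix of the prior graph, with edge weights $w_l>0$. The MAME objective is

$$
P_\beta(\Theta)=\ell(\Theta)+\sum_i\alpha_i\|\theta_i\|_1+\beta\,\Omega(\Theta D),\qquad
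\ell(\Theta)=\sum_i\|f_i-X_i\theta_i\|_2^2,\quad \Omega(V)=\sum_lw_l\|v_l\|_2,\tag{2}
$$

where $\alpha_i\ge0$. Let $S(\beta)$ be its set of minimizers. An *instance* consists of these data, a final level $B>0$, and leaf explanations $\Theta^{(0)}\in S(0)$.

A *schedule* is a sequence $0=\beta_0\le\beta_1\le\dots\le\beta_K\le\beta_{K+1}:=B$. Its *mesh* is $\Delta=\max_k(\beta_{k+1}-\beta_k)$. The geometric schedule of [1] uses all levels $\beta_k=\epsilon t^{k-1}\le B$ with $k\ge1$, and has $\Delta\le\epsilon+B(t-1)$.

### 3.1 Optimization Details

Define
$$Q(\Theta,U,V)=\tfrac\rho2\|\Theta-U+Z_1\|_F^2+\tfrac\rho2\|\Theta D-V+Z_2\|_F^2,$$
where $Z_1,Z_2$ are the current scaled dual variables.

> **Algorithm 1** (one-step ADMM for MAME [1])
>
> **Input:** an instance, a schedule, $\rho>0$ and a grouping threshold $\gamma>0$.
>
> Set $U^{(0)}=\Theta^{(0)}$, $V^{(0)}=\Theta^{(0)}D$, $Z_1=-\nabla\ell(\Theta^{(0)})/\rho$ and $Z_2=0$. For $k=1,\dots,K$:
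>
> 1. Let $(U^{(k)},V^{(k)})$ minimize $\sum_i\alpha_i\|u_i\|_1+\beta_k\Omega(V)+Q(\Theta^{(k-1)},U,V)$.
> 2. Add $\Theta^{(k-1)}-U^{(k)}$ to $Z_1$, and add $\Theta^{(k-1)}D-V^{(k)}$ to $Z_2$.
> 3. Let $\Theta^{(k)}$ minimize $\ell(\Theta)+Q(\Theta,U^{(k)},V^{(k)})$.
> 4. Mark each edge $l$ with $\|v_l^{(k)}\|_2<\gamma$ and merge the groups of its endpoints.

These are the updates of [1], started at the exact solution for $\beta=0$. We omit their first $\Theta$-update, which returns $\Theta^{(0)}$. A run that stops before level $B$ is an initial segment of the run above. All proofs are in the appendix.

**Theorem 3.1.** *For every instance there is a continuous curve $\Gamma=(\Gamma_\beta,\Gamma_\Theta):[0,1]\to[0,B]\times\mathbb R^{p\times n}$, independent of $\rho$ and of the schedule, with the following properties.*

*(a) It starts at $(0,\Theta^{(0)})$, its level $\Gamma_\beta$ is nondecreasing and ends at $B$, and $\Gamma_\Theta(\xi)\in S(\Gamma_\beta(\xi))$ for all $\xi$. Apart from finitely many jump levels, it has exactly one point $(\beta,\Theta^\star(\beta))$ at each level $\beta$.*

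*(b) For every $\rho>0$ there are $C,\kappa>0$ such that every schedule admits $0=\xi_0\le\dots\le\xi_{K+1}=1$ with*

$$
|\beta_k-\Gamma_\beta(\xi)|+\|\Theta^{(k)}-\Gamma_\Theta(\xi)\|_F+\|V^{(k)}-\Gamma_\Theta(\xi)D\|_F\le C\Delta^\kappa\tag{3}
$$

*for all $0\le k\le K$ and all $\xi\in[\xi_k,\xi_{k+1}]$.*

The curve can be described without reference to ADMM. Measure lengths by $(\|\Theta\|_F^2+\|\Theta D\|_F^2)^{1/2}$. Between jumps, $\Gamma$ moves only when the set $S(\beta)$ pushes it, and then in a normal direction. At a jump level $b$, it follows finitely many gradient flows inside $S(b)$. These are the flows of the limits of $(P_{b+\tau}-\min P_{b+\tau})/\tau^q$ as $\tau\downarrow0$, for an increasing list of exponents $q$.

**Corollary 3.2.** *There are $C,\kappa,\gamma_0>0$, independent of the schedule, such that the following hold.*

*(i) The iterates converge in Hausdorff distance:*
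$$
\max\Big\{\sup_\xi\inf_k\|\Theta^{(k)}-\Gamma_\Theta(\xi)\|_F,\ \sup_k\inf_\xi\|\Theta^{(k)}-\Gamma_\Theta(\xi)\|_F\Big\}\le C\Delta^\kappa .
$$

*(ii) If $\beta_k$ is farther than $C\Delta^\kappa$ from every jump level, then $\|\Theta^{(k)}-\Theta^\star(\beta_k)\|_F\le C\Delta^\kappa$. The same holds for the exact solutions obtained by running warm-started ADMM to convergence at each level.*

*(iii) If $C\Delta^\kappa<\gamma\le\gamma_0$, then the marked edges are exactly those whose endpoints coincide somewhere on $\Gamma$. An edge whose first coincidence comes strictly earlier on $\Gamma$ is marked strictly earlier.*

When all minimizers are unique, $\Gamma$ is the graph of $\Theta^{(\beta)}$, and (i) is (1) with suprema and a rate. Otherwise the objective does not determine $\Theta^{(\beta)}$, and $\Gamma$ specifies which solutions are reached.

For objective values the exponent does not depend on the instance.

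**Theorem 3.3.** *For every instance and $\rho>0$ there is $C$ such that, for every geometric schedule and every $k$,*

$$
r_k^2:=\|\Theta^{(k)}-U^{(k)}\|_F^2+\|\Theta^{(k)}D-V^{(k)}\|_F^2\le\frac{2\beta_k}{\rho}\Big((t-1)\,\Omega(\Theta^{(0)}D)+\frac{\epsilon\|w\|_2^2}{\rho}\Big)
$$

*and $P_{\beta_k}(\Theta^{(k)})-\min P_{\beta_k}\le Cr_k$. Thus the largest objective gap is $O(\sqrt{t-1+\epsilon})$.*

**Theorem 3.4.** *Fix $\rho>0$ and consider geometric schedules with $0<\epsilon\le t-1$. Each statement below holds for some $c>0$ and all sufficiently small $t-1$.*

*(a) There is an instance with $n=2$ and $p=1$ on which the largest objective gap is at least $c\sqrt{t-1}$.*

*(b) For every $n\ge4$ there is an instance with $p=2$, on the path graph with unit weights, such that with $q=2n-5$,*

$$
\inf_k\|\Theta^{(k)}-\Theta\|_F\ge c\,(t-1)^{1/q}\quad\text{for all }\ 0<\beta\le c\,(t-1)^{1/q}\ \text{ and all }\ \Theta\in S(\beta).
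$$

Part (b) forces $\kappa\le1/(2n-5)$ in (3). With $\beta$ uniform on $[0,B]$, it also bounds the first average in (1) below by a constant times $(t-1)^{2/(2n-5)}$, however the exact solutions are selected.

## 4 Examples

We now describe the two instances behind Theorem 3.4. Their losses arise from neighborhoods whose points lie on the coordinate axes.

### 4.1 A Jump at a Positive Level

Take two examples and one feature, which vanishes on the neighborhood of the second example. Let $B=2$ and

$$
P_\beta=\tfrac12(\theta_1-4)^2+|\theta_1|+|\theta_2|+\beta|\theta_1-\theta_2|.\tag{4}
$$

The minimizer is $(3-\beta,0)$ for $\beta<1$ and $(2,2)$ for $\beta>1$, while $S(1)=\{2\}\times[0,2]$. No selection of minimizers is continuous. The curve $\Gamma$ traverses the segment $S(1)$, and the level keeps rising while the algorithm crosses it.

### 4.2 A Delayed Merge on a Path Graph

Take $B=1$ and $\alpha_i=0$. The leaves are $\theta_1^{(0)}=(2-n,1)$ and $\theta_i^{(0)}=(i+1-n,0)$ for $i\ge2$. Let

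$$
P_\beta=\tfrac12\sum_{i\ne n-1}\|\theta_i-\theta_i^{(0)}\|_2^2+\tfrac12\theta_{n-1,2}^2+\beta\sum_{i<n}\|\theta_{i+1}-\theta_i\|_2.\tag{5}
$$

The first coefficient of example $n-1$ does not enter the loss, and its leaf sets it to zero. For small $\beta>0$, every exact solution fuses this example with a neighbor. The force that causes the fusion comes from the offset of example 1, and it is attenuated at every edge on the way. It arrives with size $O(\beta^{2n-5})$, so the algorithm responds very late.

## 5 Conclusion

We have shown that one-step ADMM for multilevel explanations has a well-defined limit on every instance. Objective values converge at the optimal square-root rate. Coefficients converge at a power rate whose exponent can be arbitrarily small, so a nearly optimal explanation can be far from every exact one at its level.

Our proof does not give an explicit value of $\kappa$, and it assumes that the ADMM subproblems are solved exactly. The worst exponent as a function of $n$ and $p$ remains open.

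## References

[1] K. Natesan Ramamurthy, B. Vinzamuri, Y. Zhang, A. Dhurandhar. Model agnostic multilevel explanations. arXiv:2003.06005, 2020.

[2] Y. Hu, E. Chi, G. Allen. ADMM algorithmic regularization paths for sparse statistical machine learning. arXiv:1504.06637, 2015.

[3] M. Weylandt, J. Nagorski, G. Allen. Dynamic visualization and fast computation for convex clustering via algorithmic regularization. arXiv:1901.01477, 2019.

[4] A. Simonetto. Time-varying convex optimization via time-varying averaged operators. arXiv:1704.07338, 2017.

[5] E. Dall'Anese, A. Simonetto, A. Bernstein. On the convergence of the inexact running Krasnosel'skii–Mann method. arXiv:1904.08469, 2019.

[6] T. Kamijima, N. Marumo, A. Takeda. Accelerated proximal gradient method for non-strongly convex time-varying optimization. arXiv:2610.11425, 2026.

[7] C. Zanini. Singular perturbations of finite dimensional gradient flows. arXiv:math/0607461, 2006.

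[8] V. Agostiniani, R. Rossi. Singular vanishing-viscosity limits of gradient flows: the finite-dimensional case. arXiv:1611.08105, 2016.

[9] V. Agostiniani, R. Rossi, G. Savaré. Singularly perturbed gradient flows and evolution of critical points in infinite dimensions. arXiv:2603.17458, 2026.

[10] J.-J. Moreau. Evolution problem associated with a moving convex set in a Hilbert space. *J. Differential Equations* 26, 1977.

[11] A. Daniilidis, D. Drusvyatskiy. Sweeping by a tame process. arXiv:1412.8581, 2014.

[12] A. Braides, L. Truskinovsky. Asymptotic expansions by Γ-convergence. *Contin. Mech. Thermodyn.* 20, 2008.

[13] M. Crandall, T. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. *Amer. J. Math.* 93, 1971.

[14] Y. Kobayashi. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan* 27, 1975.

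[15] T. Wang, J.-S. Pang. Global error bounds for convex quadratic inequality systems. *Optimization* 31, 1994.

[16] M. Balashov. Intersection of a set with a hyperplane. *J. Convex Anal.* 23, 2016.

[17] B. He, X. Yuan. On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers. *Numer. Math.* 130, 2015.

[18] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16, 1979.

[19] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

[20] R. T. Rockafellar, R. Wets. *Variational Analysis*. Springer, 1998.

[21] H. Brezis. *Opérateurs maximaux monotones*. North-Holland, 1973.

## Appendix A. The Iteration and Its Fixed Points

Throughout, $C,c,\kappa,N$ denote positive constants that depend only on the instance and $\rho$. They may change from line to line. Dividing the objective by $\rho$, we assume $\rho=1$.

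Identify $\Theta$ with $x=(\Theta,\Theta D)$. These points form a subspace $E$ of the Euclidean space of pairs $(U,V)$. Let $\Pi$ be the orthogonal projection onto $E$. We regard $\ell$ and $P_\beta$ as functions on $E$, and write $\nabla\ell(x)\in E$ and $H:E\to E$ for the gradient and Hessian of $\ell$. The map $\operatorname{prox}_\ell$ minimizes over $E$, and $\Omega$ acts on the second component of a pair.

The function $G_\beta(U,V)=\sum_i\alpha_i\|u_i\|_1+\beta\Omega(V)$ is the support function of a set $\mathcal K_\beta$. This set is a product of Euclidean balls, some of them one-dimensional, and it grows with $\beta$. We have $\partial P_\beta(x)=\nabla\ell(x)+\Pi\,\partial G_\beta(x)$.

With $y_k=(U^{(k)},V^{(k)})$, $z_k=(Z_1,Z_2)$ and $s_k=y_k+z_k$, Algorithm 1 reads

$$
z_k=\operatorname{Proj}_{\mathcal K_{\beta_k}}s_k,\quad y_k=s_k-z_k,\quad x_k=\operatorname{prox}_\ell(y_k-z_k),\quad s_{k+1}=x_k+z_k=:T_{\beta_k}s_k .\tag{6}
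$$

Here $T_\beta$ is the Douglas–Rachford operator, which is firmly nonexpansive [18]. Projection onto a ball is Lipschitz in the point and the radius, so all four maps in (6) are Lipschitz in $(\beta_k,s_k)$.

Put $d_k=s_{k+1}-s_k=x_k-y_k$. Then $\|d_k\|=r_k$ and $d_0=0$. Let $\mathcal F(\beta)$ be the fixed-point set of $T_\beta$.

### A.1 Cited Facts

All the objects above are semialgebraic. We use the following facts [19].

- **(F1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(F2)** A semialgebraic function of one variable is piecewise $C^1$ and monotone, with a bounded number of pieces within a semialgebraic family. Hence the total variation of a curve in such a family, jumps included, is at most a constant times the diameter of its range.
- **(F3)** As $\tau\downarrow0$, a semialgebraic function either vanishes identically or is asymptotic to $a\tau^q$ with $a\ne0$ and $q$ rational. Only finitely many orders $q$ occur in a semialgebraic family.
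- **(F4)** Suppose a semialgebraic property of $(\eta,\delta)$ persists when $\delta$ decreases, and for each $\eta>0$ holds for some $\delta>0$. Then for some $N$ it holds with $\delta=\eta^N$ for all small $\eta$. This is (F3) applied to the supremum of the admissible $\delta\le1$.

We also use three results from convex analysis.

- **(F5)** [10] Let nonempty closed convex sets $\mathcal C(\beta)$ on a compact interval satisfy $d_H(\mathcal C(\beta),\mathcal C(\beta'))\le\int_\beta^{\beta'}m$ for $\beta\le\beta'$, with $m$ integrable. From any point of the initial set, the sweeping process $-\dot a\in N_{\mathcal C(\beta)}(a)$ has a unique absolutely continuous solution, and $\|\dot a\|\le m$ almost everywhere. Here $d_H$ is the Hausdorff distance and $N_{\mathcal C}$ is the normal cone.
- **(F6)** [20, Chapter 12] If proper closed convex functions epi-converge to a proper function, their proximal maps converge uniformly on bounded sets.
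- **(F7)** [13, 21] Let $\psi$ be proper, closed and convex, with attained minimum $0$. Its gradient flow $u(\sigma)$ exists from every point of $\overline{\operatorname{dom}}\,\psi$, is continuous, and is nonexpansive in the initial point. It satisfies $\psi(u(\sigma))\le\operatorname{dist}(u(0),\arg\min\psi)^2/(2\sigma)$. If $\partial\psi(u_0)$ has an element of norm at most $M$, then the flow $\tilde u$ from $u_0$ is $M$-Lipschitz, and the points $u_j=\operatorname{prox}_{h\psi}(u_{j-1})$ satisfy
$$\|u_j-u_{j-1}\|\le Mh,\qquad\|u_j-\tilde u(jh)\|\le2Mh\sqrt j .$$

### A.2 Technical Lemmas

**Lemma A.1 (Fixed Points).**

*(i) For $u\in E$ and $z\in\mathcal K_\beta$, the condition $z\in\partial G_\beta(u)$ depends on $z$ only through $\Pi z$. When it holds,*
$$
T_\beta(u+z)=u+z-(I+H)^{-1}\big(\nabla\ell(u)+\Pi z\big).\tag{7}
$$

*(ii) The set $S(\beta)$ is nonempty, and $H(u-u')=0$ for $u,u'\in S(\beta)$. Moreover $\mathcal F(\beta)=S(\beta)+\mathcal Z(\beta)$, where $\mathcal Z(\beta)=\{z\in\mathcal K_\beta:\Pi z=-\nabla\ell(u)\}$ for any $u\in S(\beta)$.*

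*(iii) There are a subspace $\Lambda$ and a closed ball $\mathbb B$ such that $\mathcal F(\beta)=\Lambda+(\mathcal F(\beta)\cap\mathbb B)$ for $0<\beta\le B$.*

*Proof.* (i) The condition is $\langle z,u\rangle=G_\beta(u)$, and $\langle z,u\rangle=\langle\Pi z,u\rangle$. When it holds, (6) splits $u+z$ into $u$ and $z$. The point $x=\operatorname{prox}_\ell(u-z)$ solves $\nabla\ell(x)+x-u+\Pi z=0$, which gives (7).

(ii) Let $\Lambda=\{x\in E:Hx=0,\ G_1(x)=0\}$. Every $P_\beta$ is invariant under translation by $\Lambda$, and $P_1$ is coercive on $E\cap\Lambda^\perp$. Since $P_\beta\ge\min(1,\beta)P_1$, minimizers exist for $\beta>0$. Also $x_0\in S(0)$.

The convex quadratic $\ell$ is affine on any segment of minimizers, so $H(u-u')=0$. By (6), the fixed points are the sums $u+z$ with $u\in E$, $z\in\partial G_\beta(u)$ and $\Pi z=-\nabla\ell(u)$. Such a $z$ exists exactly when $u\in S(\beta)$. By (i), every element of $\mathcal Z(\beta)$ then qualifies.

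(iii) Let $x\in S(\beta)$ with $\beta>0$. From $P_\beta(x)\le P_\beta(x_0)$ and $P_0(x)\ge P_0(x_0)$ we get $\Omega(x)\le\Omega(x_0)$ and $P_0(x)\le P_B(x_0)$. Hence $P_1(x)\le C$, so $S(\beta)\cap\Lambda^\perp$ is uniformly bounded. So is $\mathcal Z(\beta)\subset\mathcal K_B$. ∎

**Lemma A.2 (Uniform Residual Bound).** *For all schedules and all $k$, $\|s_k\|\le C$ and $r_k\le C\Delta^{1/3}$.*

*Proof.* Let $a_k$ be the point of least norm in $\mathcal F(\beta_k)$. By Lemma A.1(iii) and (F2), these points are bounded and $\sum_k\|a_{k+1}-a_k\|\le C$. Firm nonexpansiveness gives
$$\|s_{k+1}-a_k\|^2+r_k^2\le\|s_k-a_k\|^2 .$$
This shows first that $\|s_k-a_k\|\le C$, and then, by summation, that $\sum_kr_k^2\le C$.

Next, $r_{k+1}=\|T_{\beta_{k+1}}s_{k+1}-T_{\beta_k}s_k\|\le r_k+C_1\Delta$ for a constant $C_1$. Since $r_0=0$, at least $r_k/(2C_1\Delta)$ indices $j\le k$ have $r_j\ge r_k/2$. Therefore $r_k^3\le C\Delta$. ∎

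**Lemma A.3 (Motion of the Fixed-Point Sets).** *There are levels $0=b_0<\dots<b_{i_*}=B$ and a function $m\ge0$ such that $\int_Im\le C|I|^\kappa$ for every interval $I\subset[0,B]$, and*
$$d_H(\mathcal F(\beta),\mathcal F(\beta'))\le\int_\beta^{\beta'}m\qquad\text{whenever }b_i<\beta\le\beta'<b_{i+1}.$$

*Proof.* Put $\chi(\beta,s)=\operatorname{dist}(s,\mathcal F(\beta))$. For $0<\beta<B$ define
$$m(\beta,s)=\limsup_{\beta'\to\beta}\frac{|\chi(\beta',s)-\chi(\beta,s)|}{|\beta'-\beta|},\qquad m(\beta)=\sup_{s\in\mathbb B}m(\beta,s)\in[0,\infty].$$
For $R>0$, use (F1) to choose $s_R(\beta)\in\mathbb B$, semialgebraically in $(R,\beta)$, with $m(\beta,s_R(\beta))\ge\min(R,m(\beta)/2)$. Since $\chi$ is 1-Lipschitz in $s$, for all but finitely many $\beta$ we have
$$m(\beta,s_R(\beta))\le\Big|\frac{d}{d\beta}\chi(\beta,s_R(\beta))\Big|+\|\dot s_R(\beta)\|.$$
By (F2), the integral of the right side is bounded independently of $R$. Letting $R\to\infty$ shows that $m$ is integrable.

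Being semialgebraic, $m$ is therefore finite and continuous outside a finite set, which defines the $b_i$. By (F3) and integrability, $m=O(|\beta-b_i|^{\kappa-1})$ near each $b_i$. This gives the bound on $\int_Im$.

Between consecutive $b_i$ we have $|\chi(\beta',s)-\chi(\beta,s)|\le\int_\beta^{\beta'}m$ for all $s\in\mathbb B$. By Lemma A.1(iii), the supremum of the left side over $\mathbb B$ is the Hausdorff distance. ∎

Since $S(\beta)=\operatorname{prox}_{G_\beta}(\mathcal F(\beta))$, the same estimate holds for $S$ with $m+C$ in place of $m$. Both families therefore have one-sided Hausdorff limits, written $\mathcal F(b\pm)$ and $S(b\pm)$. By continuity of $T$ and $P$, these limits lie in $\mathcal F(b)$ and $S(b)$. In a sweeping process on $[b_i,b_{i+1}]$ we always use the limit sets at the two endpoints.

The next lemma lets us hold the dual variable almost fixed while the primal variable crosses a jump.

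**Lemma A.4 (Exchange of Multipliers).** *For $\beta\in[0,B]$ and $z,z'\in\mathcal K_\beta$ there is $z''\in\mathcal K_\beta$ with $\Pi z''=\Pi z'$ and $\|z''-z\|\le C\|\Pi(z'-z)\|^\kappa$.*

*Proof.* Let $\mathcal K_\beta$ have $n_0$ factors, with radii $R_l\le R$, where $R>0$ does not depend on $\beta$. Put $v=z'-z$ and $e=\|\Pi v\|$. If $e=0$ take $z''=z$, and if $e\ge1$ take $z''=z'$.

Otherwise, one of the $n_0+1$ disjoint intervals $(e^{3^{-j}},e^{3^{-j-1}}]$, $0\le j\le n_0$, contains none of the block norms $\|v_l\|$. Write it as $(\eta^3,\eta]$. Then $e\le\eta^3$ and $\eta\le e^{3^{-n_0-1}}$, so it suffices to obtain $\|z''-z\|\le C\eta$.

Let $J$ be the set of blocks with $\|v_l\|>\eta$, and let $v_J$ be $v$ with the other blocks set to zero. Then $\|v-v_J\|\le C\eta^3$, and so $\|\Pi v_J\|\le C\eta^3$. There are only finitely many possible sets $J$. Hence, for a fixed $C_0$, some $\bar v$ supported on $J$ satisfies $\Pi\bar v=0$ and $\|v_J-\bar v\|\le C_0\eta^3$.

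Let $\lambda=2RC_0\eta$. If $\lambda\ge1$, then $z''=z'$ suffices. Otherwise set $z''=z'-(1-\lambda)\bar v$, so that $\Pi z''=\Pi z'$. Outside $J$ this point agrees with $z'$. For $l\in J$,
$$z_l''=z_l+\lambda v_l+(1-\lambda)(v_l-\bar v_l),\qquad\|z_l+\lambda v_l\|^2\le R_l^2-\lambda(1-\lambda)\eta^2 .$$
The inequality gives $R_l-\|z_l+\lambda v_l\|\ge\lambda(1-\lambda)\eta^2/(2R)=(1-\lambda)C_0\eta^3$. Thus $z''\in\mathcal K_\beta$. Finally, $z''-z=(v-v_J)+\lambda v_J+(1-\lambda)(v_J-\bar v)$ has norm at most $C\eta$. ∎

## Appendix B. Construction of the Limit Curve

Fix $b\in[0,B)$. For $u\in E$ and rational $q\ge1$ define

$$
\phi_\tau=P_{b+\tau}-\min P_{b+\tau},\qquad\mu(u,r,\tau)=\min_{x\in E,\ \|x-u\|\le r}\phi_\tau(x),\qquad\psi_q(u)=\sup_{r>0}\,\lim_{\tau\downarrow0}\frac{\mu(u,r,\tau)}{\tau^q}.
$$

The inner limits exist in $[0,\infty]$ by (F2). Hence the lower and upper epi-limits of $\phi_\tau/\tau^q$ agree and equal $\psi_q$. This function is closed, convex, nonnegative and semialgebraic, and it vanishes on the nonempty set $S(b+)$. Its domain lies in $S(b)$, because $\phi_\tau\to\phi_0$ locally uniformly.

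Every gradient flow $u(\sigma)$ of $\psi_q$ converges to a zero $u(\infty)$ of $\psi_q$, with

$$
\|u(\sigma)-u(\infty)\|\le C\sigma^{-\kappa}\qquad(\sigma\ge1).\tag{8}
$$

Indeed, by (F7) the flow is bounded, and its distance to each zero is nonincreasing. On a bounded set, small values of $\psi_q$ force a small distance to the zero set, by lower semicontinuity. So (F4) and (F7) give $\operatorname{dist}(u(\sigma),\arg\min\psi_q)\le C\sigma^{-\kappa}$. All later points of the flow are within twice this distance of $u(\sigma)$, which proves (8). The constants may depend on the flow, but we will use only finitely many flows.

**Lemma B.1 (Finite Hierarchy of Flows).** *Each $u\in S(b)\setminus S(b+)$ determines a rational $q(u)\ge1$ with $u\in\overline{\operatorname{dom}}\,\psi_{q(u)}$. Repeatedly replacing $u$ by the endpoint of the flow of $\psi_{q(u)}$ from $u$ leads to $S(b+)$ in finitely many steps.*

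*Proof.* For small $r$, the function $\mu(u,r,\cdot)$ is positive at small $\tau>0$. By (F3), its order lies in a finite set that does not depend on $(u,r)$. The order is at least 1, because $\min P_\beta$ is nondecreasing and hence $\phi_\tau(u)\le\tau\Omega(u)$. It is monotone in $r$, so it takes a constant value $q=q(u)$ for small $r$.

For each such $r$, any cluster point as $\tau\downarrow0$ of the minimizers defining $\mu(u,r,\tau)$ lies in $\operatorname{dom}\psi_q$. Thus $u\in\overline{\operatorname{dom}}\,\psi_q$.

The endpoint $u'$ of the flow satisfies $\psi_q(u')=0$, so $\mu(u',r,\tau)=o(\tau^q)$ for every $r$. Hence either $u'\in S(b+)$ or $q(u')>q$. The order can increase only finitely many times. ∎

We can now define $\Gamma$. Start at $(0,x_0)$. On reaching a point $(b_i,u)$ with $b_i<B$, do the following.

1. Stay at level $b_i$ and follow the flows of Lemma B.1, if any, to a point of $S(b_i+)$. Each flow, parametrized by $\sigma\in[0,\infty]$, is a *jump arc*.
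2. Follow the sweeping process of $S(\beta)$ on $[b_i,b_{i+1}]$. Its graph is a *sweeping arc*.

The concatenation of these finitely many arcs satisfies Theorem 3.1(a).

The construction does not involve the schedule. Adding further points $b_i$ does not change the curve, because $S$ is continuous at such points and the sweeping process is unique. Changing $\rho$ leaves $S(\beta)$ and the norm on $E$ unchanged, and only rescales time in the flows. Thus $\Gamma$ is also independent of $\rho$.

## Appendix C. Proof of Theorem 3.1 and Corollary 3.2

We begin with three lemmas. Lemma C.1 realizes subgradients of $\psi_q$ as ADMM steps. Lemmas C.2 and C.3 show that the iterates follow the two kinds of arcs.

Say that a finite sequence of points *shadows* an arc within $\eta$ if the arc can be cut into consecutive closed pieces, one for each point and in the same order, with each piece within $\eta$ of its point. A piece may be a single point.

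**Lemma C.1 (Lifting).** *Fix $b<B$, a rational $q\ge1$ and $\bar z\in\mathcal Z(b)$. There are semialgebraic functions $\hat u,\hat g$ of $(u,g,\tau)$, defined for $g\in\partial\psi_q(u)$ and $0\le\tau\le B-b$, such that*
$$T_{b+\tau}(\hat u+\tau^q\hat g)=\hat u .$$
*Moreover, for some $N$ and all small $\zeta$,*
$$\|\hat u-u-\bar z\|\le\zeta\ \text{ and }\ \|\hat g-g\|\le\zeta\qquad\text{whenever }\|u\|,\|g\|\le1/\zeta\ \text{ and }\ \tau\le\zeta^N.$$

*Proof.* For $\tau=0$ take $\hat u=u+\bar z\in\mathcal F(b)$ and $\hat g=g$. Now let $\tau>0$.

By Lemma A.1(ii), $Hg$ is orthogonal to differences of points of $S(b)$, and $S(b)$ contains $\operatorname{dom}\psi_q$. Hence $g'=(I+H)g$ also belongs to $\partial\psi_q(u)$. Put
$$u_\tau=\operatorname{prox}_{\phi_\tau/\tau^q}(u+g'),\qquad g'_\tau=u+g'-u_\tau .$$
Then $\tau^qg'_\tau\in\partial P_{b+\tau}(u_\tau)$. By (F6), $(u_\tau,g'_\tau)\to(u,g')$ uniformly for bounded $(u,g)$.

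The set $\{z\in\mathcal K_{b+\tau}:\Pi z=\tau^qg'_\tau-\nabla\ell(u_\tau)\}$ meets $\partial G_{b+\tau}(u_\tau)$. By Lemma A.1(i), it is contained in $\partial G_{b+\tau}(u_\tau)$. Let $z_\tau$ be its point nearest to $\bar z$. We have $\bar z\in\mathcal K_{b+\tau}$ and $\Pi(z_\tau-\bar z)=\tau^qg'_\tau-H(u_\tau-u)$. Lemma A.4 therefore gives $z_\tau\to\bar z$, with the same uniformity.

Set $\hat g=(I+H)^{-1}g'_\tau$ and $\hat u=u_\tau+z_\tau-\tau^q\hat g$. The required identity is (7). We have shown that $(\hat u,\hat g)\to(u+\bar z,g)$ uniformly on bounded sets, and (F4) gives the quantitative statement. ∎

**Lemma C.2 (Tracking a Jump).** *Let $u(\cdot)$ be a jump arc at level $b$ with exponent $q$, and fix $\bar z\in\mathcal Z(b)$. Suppose that $\beta_{k_0}\ge b$ and that*
$$e:=\Delta+(\beta_{k_0}-b)+\|s_{k_0}-u(0)-\bar z\|$$
*is sufficiently small. Then for some $k_1\ge k_0$, the points $(\beta_k,s_k)$ with $k_0\le k\le k_1$ shadow the arc $(b,u(\cdot)+\bar z)$ within $Ce^\kappa$.*

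*Proof.* Let $\eta$ be small. We prove shadowing within $C\eta$ whenever $e$ is below a fixed power of $\eta$.

*Step 1: a reference sequence.* The domain of $\partial\psi_q$ is dense in $\overline{\operatorname{dom}}\,\psi_q$. By (F4) and (8), we can therefore take $M\ge1$ to be a fixed negative power of $\eta$ such that:

- some $u_0$ with $\|u_0-u(0)\|\le\eta$ has a subgradient $g_0$ with $\|g_0\|\le M$;
- $\|u(\sigma)-u(\infty)\|\le\eta$ for all $\sigma\ge M$.

Set $h=\eta^2/M^3$, $J=\lceil2M/h\rceil$ and $\zeta=\eta/J$. For $1\le j\le J$ let
$$u_j=\operatorname{prox}_{h\psi_q}(u_{j-1}),\qquad g_j=(u_{j-1}-u_j)/h\in\partial\psi_q(u_j).$$
The distance from $u_j$ to a zero of $\psi_q$ is nonincreasing, so $\|u_j\|\le C$. By (F7), $\|g_j\|\le M$ and

$$
\|u_j-u(\sigma)\|\le C\eta\qquad\text{for }0\le j\le J,\quad\sigma\ge0,\quad|\sigma-jh|\le2h.\tag{9}
$$

Let $\hat u_j(\tau),\hat g_j(\tau)$ be the lifts of $(u_j,g_j)$ from Lemma C.1. Choose $\bar\tau\le h$, a fixed power of $\eta$, such that all of them have accuracy $\zeta$ on $[0,\bar\tau]$. By (F2), each $\hat u_j$ has total variation at most $C\zeta$ on this interval.

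*Step 2: the clock.* Put $\tau_k=\beta_k-b$, $\lambda_k=\tau_k^q$ and $\sigma_k=\sum_{k_0\le i<k}\lambda_i$. If $e\le\bar\tau/4$, at least $\bar\tau/(2\Delta)-2$ indices $k\ge k_0$ satisfy $\bar\tau/2\le\tau_k\le\tau_{k+1}\le\bar\tau$. Each of them has $\lambda_k\ge(\bar\tau/2)^q$.

So if $e$ is below a suitable power of $\eta$, there is a first index $k_1$ with $\sigma_{k_1}\ge M$, and $\tau_{k_1}\le\bar\tau$. For $k_0\le k\le k_1$ we then have $\lambda_k\le h$ and $\sigma_k\le2M$.

*Step 3: the recursion.* Define $e_{k,j}=\|s_k-\hat u_j(\tau_k)\|$, $\vartheta_k=\lambda_k/h\in[0,1]$ and
$$\omega_k=3\vartheta_k\zeta+\sum_{j=0}^J\|\hat u_j(\tau_{k+1})-\hat u_j(\tau_k)\| .$$
Then $\sum_{k_0\le k<k_1}\omega_k\le CJ\zeta\le C\eta$. Nonexpansiveness and Lemma C.1 give
$$\|s_{k+1}-\hat u_j(\tau_k)\|\le\|s_k-\hat u_j(\tau_k)-\lambda_k\hat g_j(\tau_k)\| .$$
For $j\ge1$ we have $\|\hat u_j+h\hat g_j-\hat u_{j-1}\|\le3\zeta$. Consequently
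$$e_{k+1,j}\le(1-\vartheta_k)e_{k,j}+\vartheta_ke_{k,j-1}+\omega_k\quad(j\ge1),\qquad e_{k+1,0}\le e_{k,0}+M\lambda_k+\omega_k .$$
We claim that

$$
e_{k,j}\le e+\eta+\zeta+\sum_{k_0\le i<k}\omega_i+M\sqrt{(\sigma_k-jh)^2+h\sigma_k}.\tag{10}
$$

For $k=k_0$ this follows from $\|u_j-u_0\|\le Mjh$. For $j=0$ it follows by summing the second recursion. The remaining cases follow by induction on $k$, using concavity of the square root and
$$(1-\vartheta_k)(\sigma_k-jh)^2+\vartheta_k(\sigma_k-jh+h)^2\le(\sigma_{k+1}-jh)^2+h\lambda_k .$$

*Step 4: the matching.* Take $j=\lfloor\sigma_k/h\rfloor$ in (10). The last term is at most $M\sqrt{h^2+2Mh}\le\sqrt3\,\eta$. With (9), this gives $\|s_k-u(\sigma)-\bar z\|\le C\eta$ for $\sigma\in[\sigma_k,\sigma_k+h]$.

Assign the piece $[\sigma_k,\sigma_{k+1}]$ to each $k<k_1$. Assign $[\sigma_{k_1},\infty]$, whose image has diameter at most $2\eta$, to $k_1$. Since also $\tau_k\le\eta$, the lemma follows. ∎

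**Lemma C.3 (Tracking between Jumps).** *Let $a(\cdot)$ be a fixed solution of the sweeping process of $\mathcal F$ on $[b,b']=[b_i,b_{i+1}]$. Suppose that $\beta_{k_0}\ge b$ and that*
$$e:=\Delta+(\beta_{k_0}-b)+\|s_{k_0}-a(b)\|$$
*is sufficiently small. Let $k_1=K$ if $b'=B$, and otherwise let $k_1$ be the first index with $\beta_{k_1}\ge b'$. Then the points $(\beta_k,s_k)$ with $k_0\le k\le k_1$ shadow the graph of $a$ within $Ce^\kappa$.*

*Proof.* On a compact set of pairs $(\beta,s)$, a small value of $\|T_\beta s-s\|$ forces a small distance to the graph of $\mathcal F$. By (F4) and Lemma A.2, the point $(\beta,s_{k+1})$ is therefore within $\eta:=C\Delta^\kappa$ of this graph for every $\beta\in[\beta_k,\beta_{k+1}]$.

If also $\beta\in(b+\eta,b'-\eta)$, Lemma A.3 gives $\operatorname{dist}(s_{k+1},\mathcal F(\beta))\le C\eta^\kappa$. On the rest of $[b,b']$ this distance is bounded, and the integral of $m$ is at most $C\eta^\kappa$.

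By the normal cone condition and (F5), for almost every $\beta$,
$$\frac d{d\beta}\|s_{k+1}-a(\beta)\|^2=2\langle-\dot a(\beta),s_{k+1}-a(\beta)\rangle\le2m(\beta)\operatorname{dist}(s_{k+1},\mathcal F(\beta)).$$
Also $\|s_{k+1}-a(\beta_k)\|\le\|s_k-a(\beta_k)\|$, because $T_{\beta_k}$ fixes $a(\beta_k)$. Integrating and summing gives
$$\|s_k-a(\beta_k)\|^2\le\|s_{k_0}-a(\beta_{k_0})\|^2+C\eta^\kappa\qquad(k\ge k_0,\ \beta_k\le b').$$
The curve $a$ is Hölder continuous by (F5) and Lemma A.3, so the right side is at most $Ce^\kappa$.

Cut the arc at the levels $\min(\beta_k,b')$ for $k_0<k\le k_1$. Hölder continuity gives the required bound on each piece. If $\beta_{k_1}>b'$, we use in addition that the last point is within $C\Delta^{1/3}$ of its predecessor. ∎

**Proof of Theorem 3.1.** Part (a) was proved in Appendix B. For (b), we lift $\Gamma$ to a curve $\hat\Gamma$ in the graph of $\mathcal F$, starting at $(0,s_0)$.

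Suppose $\hat\Gamma$ has reached $(b_i,u+\bar z)$, where $(b_i,u)$ is the corresponding point of $\Gamma$ and $\bar z\in\mathcal Z(b_i)$. Continue along the jump arcs of $\Gamma$, translated by $\bar z$. They end at $u^++\bar z$ with $u^+\in S(b_i+)$.

Choose $u_\tau\in S(b_i+\tau)$ with $u_\tau\to u^+$. Since $-\nabla\ell(u_\tau)\to\Pi\bar z$, Lemma A.4 provides $z_\tau\in\mathcal Z(b_i+\tau)$ with $z_\tau\to\bar z$. Thus $u^++\bar z\in\mathcal F(b_i+)$, and we continue along the sweeping process $a(\cdot)$ of $\mathcal F$ from this point.

Write $a=x+z$ with $x=\operatorname{prox}_{G_\beta}a\in S(\beta)$ and $z\in\mathcal Z(\beta)$. Both parts are absolutely continuous, and $\Pi\dot z=-H\dot x$. For $x'\in S(\beta)$ we have $x'+z\in\mathcal F(\beta)$ and $H(x'-x)=0$. Hence, almost everywhere,
$$0\le\langle\dot a,x'-x\rangle=\langle\dot x-H\dot x,x'-x\rangle=\langle\dot x,x'-x\rangle .$$
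So $x(\cdot)$ solves the sweeping process of $S$. By uniqueness it is the next arc of $\Gamma$. This completes the inductive construction of $\hat\Gamma$.

Now apply Lemma C.2 or Lemma C.3 to each arc of $\hat\Gamma$ in turn. For the first arc, $k_0=0$ and $e=\Delta$. The last iterate assigned to an arc is close to the endpoint of that arc. Except on the final arc, its level is also at least the level of that endpoint. It therefore serves as $k_0$ for the next arc, and we merge the two adjacent pieces assigned to it.

There are finitely many arcs, and each replaces $e$ by $Ce^\kappa$. For small $\Delta$, the whole sequence $(\beta_k,s_k)$ thus shadows $\hat\Gamma$ within $C\Delta^\kappa$. For other values of $\Delta$ this follows from boundedness, after enlarging $C$.

Finally, $x_k$ and $y_k$ are Lipschitz functions of $(\beta_k,s_k)$. On $\hat\Gamma$, both functions return the corresponding point of $\Gamma$. This proves (3). ∎

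**Proof of Corollary 3.2.** Part (i) follows directly from (3).

For (ii), $\Theta^\star$ is Hölder continuous between jump levels by (F5) and Lemma A.3. No jump level lies between $\beta_k$ and $\Gamma_\beta(\xi_k)$, so (3) gives the bound after adjusting the constants. Repeating a level does not change the mesh, and the iteration at a fixed level converges. Letting the numbers of repetitions tend to infinity, one level after another, gives the statement about exact solutions.

For (iii), suppose the endpoints of edge $l$ first coincide at $\xi^*\in[\xi_k,\xi_{k+1}]$. By (3), edge $l$ is marked by step $k$. Let $l'$ be an edge whose endpoints do not coincide on $[0,\xi^*]$. Their distance on this interval is at least some $c>0$ that depends only on $\Gamma$. Hence $\|v_{l'}^{(j)}\|_2\ge c-\gamma\ge\gamma$ for all $j\le k$, provided $\gamma_0\le c/2$. The same argument on $[0,1]$ treats edges whose endpoints never coincide. ∎

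## Appendix D. Proof of Theorem 3.3

By (6), $\Pi(z_k+d_k)=-\nabla\ell(x_k)$ and $z_k\in\partial G_{\beta_k}(y_k)$. Write $\Omega_k=\Omega(V^{(k)})$. For $k\ge1$ put
$$\delta_k=\beta_k-\beta_{k-1},\qquad y'=y_k-y_{k-1},\qquad z'=z_k-z_{k-1},\qquad d'=d_k-d_{k-1}.$$
Then $y'+z'=d_{k-1}$ and $y'+d'=x_k-x_{k-1}\in E$. Monotonicity of $\nabla\ell$ gives
$$0\ge\langle z'+d',y'+d'\rangle=\langle z',y'\rangle+\langle d',d_k\rangle\ge\langle z',y'\rangle+\tfrac12(r_k^2-r_{k-1}^2).$$
Adding the subgradient inequalities at $y_k$ and $y_{k-1}$ gives $\langle z',y'\rangle\ge\delta_k(\Omega_k-\Omega_{k-1})$. Therefore

$$
r_k^2+2\delta_k\Omega_k\le r_{k-1}^2+2\delta_k\Omega_{k-1}.\tag{11}
$$

The matrix $V^{(1)}$ is obtained from $V^{(0)}$ by group soft-thresholding at the levels $\epsilon w_l$. So $0\le\Omega_0-\Omega_1\le\epsilon\|w\|_2^2$, and (11) gives $r_1^2\le2\epsilon^2\|w\|_2^2$.

For $k\ge2$ the increments $\delta_k=(t-1)\beta_{k-1}$ increase. By (11), the quantity $r_k^2/(2\delta_k)+\Omega_k$ is then nonincreasing in $k$. It is at most
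$$\frac{r_1^2}{2\delta_2}+\Omega_1\le\frac{\epsilon\|w\|_2^2}{t-1}+\Omega_0 .$$
This proves the residual bound for $\rho=1$. Replacing $w$ by $w/\rho$ gives the general case.

For the gap, let $x^*$ be the point of least norm in $S(\beta_k)$, and write $G=G_{\beta_k}$. We have
$$\ell(x_k)-\ell(x^*)\le\langle z_k+d_k,x^*-x_k\rangle,\qquad G(x_k)\le\langle z_k,y_k\rangle+G(d_k),\qquad G(x^*)\ge\langle z_k,x^*\rangle .$$
The gap is therefore at most $\langle d_k,x^*-x_k-z_k\rangle+G(d_k)$. By Lemmas A.1 and A.2, this is at most $Cr_k$. ∎

## Appendix E. Proof of Theorem 3.4

Since $\epsilon\le t-1$, Theorem 3.3 gives $r_k\le C\sqrt{t-1}$ in both parts.

**Part (a).** Consider (4). For $\beta\le1$,
$$P_\beta\ge\tfrac12(\theta_1-4)^2+(1+\beta)\theta_1+(1-\beta)|\theta_2|,$$
with equality exactly when $0\le\theta_2\le\theta_1$ if $\beta>0$. For $\beta\ge1$, we have $P_\beta=P_1+(\beta-1)|\theta_1-\theta_2|$. These relations give the solution sets stated in Section 4.1. They also show that the gap is at least $(1-\beta)|\theta_2|$ for $\beta\le1$, and at least $(\beta-1)|\theta_1-\theta_2|$ for $\beta\ge1$.

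The coordinate $\theta_2^{(k)}$ starts at 0 and, by Theorem 3.1, ends near 2. It changes by at most $C(r_k+\Delta)\le C\sqrt{t-1}$ per step. So it lies in $[1/2,3/2]$ for at least $c/\sqrt{t-1}$ consecutive indices. By Theorem 3.1, $(\beta_k,\theta_1^{(k)})\to(1,2)$ uniformly over these indices.

Their levels therefore span an interval of length at least $c\sqrt{t-1}$. One of them has $|\beta_k-1|\ge c\sqrt{t-1}$, and its gap is at least $|\beta_k-1|/4$.

**Part (b).** Consider (5). When consecutive columns are distinct, put $L_i=\|\theta_{i+1}-\theta_i\|_2$ and $\nu_i=(\theta_{i+1,2}-\theta_{i,2})/L_i$, with $\nu_0=\nu_n=0$. Stationarity in the second coordinates reads $\theta_{i,2}=\mathbf 1_{i=1}+\beta(\nu_i-\nu_{i-1})$. Subtracting consecutive equations gives

$$
(L_i+2\beta)\nu_i=\beta(\nu_{i-1}+\nu_{i+1})-\mathbf 1_{i=1},\qquad1\le i\le n-1.\tag{12}
$$

*Step 1: exact solutions move at once.* Let $0<\beta\le1/8$ and $\Theta\in S(\beta)$. Optimality gives $\|\theta_i-\theta_i^{(0)}\|_2\le2\beta$ for $i\ne n-1$, and $\|\theta_1-\theta_1^{(0)}\|_2\le\beta$. We claim that $|\theta_{n-1,1}|\ge3/4$.

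If not, consecutive columns are distinct and (12) holds. Stationarity in $\theta_{n-1,1}$ says that the unit vectors along the two adjacent edges have equal first coordinates. So $|\nu_{n-2}|=|\nu_{n-1}|$. Equation (12) for $i=n-1$ forces both to vanish. The equations for $i=n-2,\dots,2$ then force all $\nu_i$ to vanish, which contradicts the equation for $i=1$.

*Step 2: early iterates barely move.* Let $u(\beta)$ minimize (5) subject to $\theta_{n-1,1}=0$. This problem is strongly convex and is smooth near the leaves. By the implicit function theorem, $u$ is smooth for small $\beta$, with $u(0)=x_0$ and all $L_i\ge1/2$.

The point $u(\beta)$ satisfies (12). Downward induction from $\nu_n=0$ gives $|\nu_i|\le2\beta|\nu_{i-1}|$ for $2\le i\le n-1$. Hence $|\nu_{n-1}|\le|\nu_{n-2}|\le(2\beta)^{n-3}$. The only partial derivative of $P_\beta$ that can be nonzero at $u(\beta)$ is
$$\beta\Big(\sqrt{1-\nu_{n-2}^2}-\sqrt{1-\nu_{n-1}^2}\Big)=O(\beta^{2n-5})=O(\beta^q).$$

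Put $a(\beta)=u(\beta)+\nabla G_\beta(u(\beta))$. This curve is Lipschitz for small $\beta$, and $a(0)=s_0$. By (7), $\|T_\beta a(\beta)-a(\beta)\|\le C\beta^q$. For small $\beta_k$, nonexpansiveness gives
$$\|s_k-a(\beta_k)\|\le C\beta_k+C\sum_{j<k}\beta_j^q\le C\beta_k+\frac{C\beta_k^q}{t-1}.$$
Set $\bar\beta=c_0(t-1)^{1/q}$, with $c_0$ a sufficiently small constant. Then $\|\Theta^{(k)}-\Theta^{(0)}\|_F\le1/4$ whenever $\beta_k\le\bar\beta$.

*Step 3: no iterate is close.* Let $0<\beta\le\bar\beta/4$ and $\Theta\in S(\beta)$. Suppose that $\|\Theta^{(k)}-\Theta\|_F<\bar\beta/4$ for some $k$. Steps 1 and 2 imply $\beta_k>\bar\beta$, and Step 1 gives $\|\theta_1^{(k)}-\theta_1^{(0)}\|_2\le\bar\beta/2$.

The first two columns of $\Theta$ are at distance at least $1/2$, and $r_k$ is small, so $v_1^{(k)}\ne0$. The first column of $\rho Z_2$ therefore has norm $\beta_k$. Also $Z_1=0$, because all $\alpha_i$ vanish. The optimality condition for the first column in step 3 of Algorithm 1 now gives
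$$\|\theta_1^{(k)}-\theta_1^{(0)}\|_2\ge\beta_k-Cr_k\ge\bar\beta-C\sqrt{t-1}.$$
Since $q\ge3$, the right side exceeds $\bar\beta/2$ for small $t-1$. This contradiction proves (b) with $c=c_0/4$. ∎
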